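\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newcommand{\ik}{\mathbf{IK}}
\newcommand{\ipl}{\mathbf{IPL}}
\newcommand{\isf}{\mathbf{IS4}}
\newcommand{\cik}{\mathbf{C}_{\mathbf{IK}}}
\newcommand{\BB}{\mathbf{BB}}
\newcommand{\BW}{\mathbf{BW}}
\newcommand{\bb}{\mathsf{bb}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\link}{\mathsf{Link}}
\newcommand{\sh}{\mathsf{sh}}
\newcommand{\halt}{\mathsf{Halt}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{Intuitionistic $\mathbf K$ over Intermediate Logics: Proofs, Countermodels and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Intuitionistic $\mathbf K$ over Intermediate Logics}
\institute{}
\maketitle

\begin{abstract}
Gao, Girlando and Olivetti showed that a bi-nested sequent calculus decides the intuitionistic modal logic $\ik$ and yields a finite countermodel from one failed branch. We extend this theorem to $\ik\oplus L$ for every intermediate logic $L$ whose theorems in $m$ variables follow intuitionistically from one of them, computable from $m$. This covers intuitionistic logic, the logic of weak excluded middle and all decidable locally tabular logics. By a semantic argument, we also obtain the finite model property when $L$ has width at most two and disjunction-free axioms. It is not enough that $L$ be decidable and have the finite model property. Over the logic of branching at most $n$, $\ik$ is undecidable for every $n\geq2$. Over the logic of width at most $n$, it lacks the finite model property for every $n\geq4$ and is undecidable for all sufficiently large $n$.
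\end{abstract}

\section{Introduction}

An intuitionistic modal logic can be strengthened in two ways: by adding modal axioms, or by enlarging its propositional base. For the logic $\ik$ of Fischer Servi~\cite{fs}, work on decision procedures has mostly followed the first way.

The logic $\ik$ is decidable and has the finite model property~\cite{simpson,grefe}. Gao, Girlando and Olivetti~\cite{ggo} obtain both facts from a label-free bi-nested calculus $\cik$: proof search terminates, and one saturated leaf determines a finite countermodel. Proof search with countermodel extraction is now also available for intuitionistic tense logics~\cite{lyon} and for $\mathbf{IK4}$ and $\isf$~\cite{gkms}. A semantic treatment of $\mathbf{IK4}$ is given in~\cite{fd}.

Less is known about the logics $\ik\oplus L$, where $L$ is an intermediate logic. When $L$ is G\"odel--Dummett logic $\mathbf{LC}$, one obtains G\"odel modal logic~\cite{cr}, which is decidable~\cite{cmrr}. Its $\mathbf{S4}$ version has finite bi-relational countermodels~\cite{bdfm}. For the weaker modal logic with $\Box$ alone, Wolter and Zakharyaschev showed that the finite model property is inherited from the base~\cite{wz}. It is natural to ask over which bases the theorem of~\cite{ggo} holds.

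In this work we prove the following results.
\begin{enumerate}[$(i)$]
\item Suppose that the theorems of $L$ in $m$ variables follow intuitionistically from one of them, computable from $m$. Then proof search in $\cik$ decides $\ik\oplus L$, and one saturated leaf determines a finite countermodel whose order validates $L$ (Theorem~\ref{thm:main}). The decision and extraction result of~\cite{ggo}, which we use as a subroutine, is the case $L=\ipl$. Decidability and the finite model property transfer to the same bases for $\mathbf{IK4}$ and $\isf$.
\item If $L$ contains the logic $\BW_2$ of width two and has disjunction-free axioms, then $\ik\oplus L$ has the finite model property. It is decidable if $L$ is also finitely axiomatised (Theorem~\ref{thm:two}).
\item Let $\BB_n$ and $\BW_n$ be the logics of branching and of width at most $n$. For every $n\geq2$, the logic $\ik\oplus\BB_n$ is undecidable and lacks the finite model property. The logic $\ik\oplus\BW_n$ lacks the finite model property for $n\geq4$ and is undecidable for all sufficiently large $n$ (Theorems~\ref{thm:nofmp} and~\ref{thm:undec}).
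\end{enumerate}
The bases in $(iii)$ are finitely axiomatised, decidable and have the finite model property, so these conditions cannot replace the hypothesis of $(i)$. Moreover, $\BW_n$ has disjunction-free axioms. Thus McKay's theorem, that such axioms guarantee the finite model property~\cite{mckay}, carries over to $\ik$ in width two but not in width four.

All the proofs start from the observation that the two confluence conditions of $\ik$ make the accessibility relation a bisimulation of the intuitionistic order. The hypothesis of $(i)$ is a relaxation of the simple substitution property of Hosoi and Sasaki~\cite{hs}, and the proof uses bisimulation quotients in the manner of~\cite{bdfm}. For $(ii)$ we combine an argument of Fine~\cite{fine} with a procedure that cuts several bisimilar posets simultaneously. For $(iii)$ we show that, under bounded branching, one modal formula can force a propositional theory to be closed under rules between substitutions.

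Section~\ref{sec:prelim} fixes the terminology. Sections~\ref{sec:search}, \ref{sec:two} and~\ref{sec:limits} prove $(i)$, $(ii)$ and $(iii)$ respectively, and Section~\ref{sec:concl} lists the cases that remain open.

\section{The logic $\ik$ over an intermediate base}\label{sec:prelim}

Formulas are built from atoms by $\bot,\top,\wedge,\vee,\supset,\Box,\Diamond$, with $\neg A=A\supset\bot$. A formula without modalities is \emph{propositional}. In a pre-order, $\up x$ and $\dn x$ are the sets of points above and below $x$. We call $\up x$ a \emph{cone}. A set is \emph{directed} if any two of its points have a common \emph{lower} bound in it.

\begin{definition}
A relation $Z\subseteq X\times Y$ between pre-orders is a \emph{bisimulation} if, whenever $xZy$:
\begin{itemize}
\item (forth) for each $x'\geq x$ there is $y'\geq y$ with $x'Zy'$;
\item (back) for each $y'\geq y$ there is $x'\geq x$ with $x'Zy'$.
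\end{itemize}
Related points are called \emph{partners}. A function that is a bisimulation is a \emph{p-morphism}.
\end{definition}

Bisimulations are closed under unions, converses, compositions and restriction to a pair of upsets.

\begin{definition}
A \emph{model} $\M=(W,\leq,R,V)$ consists of a nonempty pre-order, a bisimulation $R$ of $(W,\leq)$ with itself, and a valuation $V$ making each atom true on an upset. The propositional connectives are interpreted intuitionistically, and
\begin{itemize}
\item $w\Vdash\Box B$ iff $v\Vdash B$ whenever $w\leq w'Rv$;
\item $w\Vdash\Diamond B$ iff $v\Vdash B$ for some $v$ with $wRv$.
\end{itemize}
\end{definition}

The two clauses for $R$ are forward and backward confluence, so these are the bi-relational models of~\cite{ggo}. Every formula is true on an upset. Identifying $\leq$-equivalent worlds preserves forcing, so we assume that $\leq$ is a partial order. We shall often use the usual invariance property: if a bisimulation between upsets relates only worlds $x,y$ such that $x\Vdash B_i$ iff $y\Vdash B_i'$ for all $i$, then for such worlds $x\Vdash C(\bar B)$ iff $y\Vdash C(\bar B')$, for every propositional $C$.

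The formulas true in all models form $\ik$. Requiring $R$ to be transitive gives $\mathbf{IK4}$, and requiring it to be a pre-order gives $\isf$. A \emph{modal logic} is a set $\Lambda\supseteq\ik$ closed under modus ponens, necessitation and substitution. It has the \emph{finite model property} if each formula outside $\Lambda$ fails in a finite model in which all of $\Lambda$ is true. For an intermediate logic $L$, we write $\Lambda\oplus L$ for the least modal logic containing $\Lambda\cup L$. An \emph{$L$-model} is a model whose order, as an intuitionistic frame, validates $L$. All of $\ik\oplus L$ is true in every $L$-model.

The prime theories containing $\Lambda$, ordered by inclusion, form the \emph{canonical model} of $\Lambda$, in which every world forces exactly its members~\cite{fs,simpson}. Prime theories are closed under unions and intersections of nonempty chains. Hence in a canonical model, as in a finite one, every world refuting a formula lies below a maximal world refuting it.

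For $n\geq1$, the logics $\BW_n$ and $\BB_n$ extend intuitionistic logic $\ipl$ by the respective axioms
\[
\mathsf{bw}_n=\bigvee_{k=0}^n\Big(p_k\supset\bigvee_{l\neq k}p_l\Big),\qquad
\bb_n=\bigwedge_{k=0}^n\Big(\big(p_k\supset\bigvee_{l\neq k}p_l\big)\supset\bigvee_{l\neq k}p_l\Big)\supset\bigvee_{k=0}^np_k.
\]
A poset validates $\BW_n$ iff it has \emph{width} at most $n$, that is, no cone contains an antichain of $n+1$ points. The logic $\BB_n$ is that of the finite trees of branching at most $n$~\cite{gdj}. Both logics are decidable and have the finite model property, $\BB_n\subseteq\BW_n$, and $\BB_1=\BW_1=\mathbf{LC}$. Also, $\BW_n$ has a disjunction-free axiomatisation~\cite{cz}.

\section{Proof search and countermodels}\label{sec:search}

In this section we extend the following result, of which we need only the statement.

\begin{theorem}[{\cite[Sects.~3--5]{ggo}}]\label{thm:ggo}
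Proof search in $\cik$ for a formula $A$ terminates. It returns either a proof, in which case $A\in\ik$, or a derivation with a global-saturated leaf. From such a leaf one computes a finite model refuting $A$, whose worlds are among the components of the leaf.
\end{theorem}

\begin{definition}
An intermediate logic $L$ is \emph{locally presented} if for every $m$ there is $\theta_m(p_1,\dots,p_m)\in L$ such that $\theta_m\supset C\in\ipl$ for all $C(p_1,\dots,p_m)\in L$. It is \emph{effectively} locally presented if $\theta_m$ can be computed from $m$.
\end{definition}

Recall that $L$ is \emph{locally tabular} if, for each $m$, there are finitely many formulas in $m$ variables up to equivalence in $L$.

\begin{proposition}\label{prop:examples}
\begin{enumerate}[$(a)$]
\item Every locally tabular logic is locally presented, and effectively so if it is decidable.
\item If $L$ has a finite set of axioms in which all variables occur only in the scope of negations, then $L$ is effectively locally presented.
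\item The (effectively) locally presented logics are closed under binary intersections and joins.
\end{enumerate}
\end{proposition}

\begin{proof}
For $(a)$, take representatives $C_1,\dots,C_r$ of the formulas in $p_1,\dots,p_m$. Let $\theta_m$ state that each of $p_i$, $\bot$, $\top$ and $C_j\circ C_k$, for $\circ\in\{\wedge,\vee,\supset\}$, is equivalent to its representative. By induction, $\theta_m$ intuitionistically implies that every formula in these variables is equivalent to its representative. The theorems of $L$ have the same representative as $\top$, so $\theta_m$ implies them. If $L$ is decidable, representatives are found by applying connectives until no new class appears.

For $(b)$, note that a derivation of $C(p_1,\dots,p_m)$ from axiom instances needs no other variables, since these can be replaced by $\bot$. By Glivenko's theorem, negations of classically equivalent formulas are equivalent in $\ipl$. So we may take for $\theta_m$ the conjunction of the finitely many instances obtained by substituting full disjunctive normal forms in $p_1,\dots,p_m$.

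For $(c)$, use $\theta_m\vee\theta_m'$ for the intersection. By the same remark on variables, $\theta_m\wedge\theta_m'$ works for the join.\qed
\end{proof}

\begin{example}
Part $(a)$ covers $\mathbf{LC}$ and every logic of finite depth. Part $(b)$ covers $\ipl$ and $\mathbf{KC}=\ipl+(\neg p\vee\neg\neg p)$, which are not locally tabular.
\end{example}

Fix a formula $A$ with subformulas $B_1,\dots,B_m$, and let $d$ be the maximum of $1$ and its modal depth. Let $\mathsf{Pr}$ be the poset of prime $\ipl$-theories in fresh variables $p_1,\dots,p_m$. The \emph{type} of a world $w$ is
\[
t(w)=\{C(p_1,\dots,p_m)\text{ propositional}\mid w\Vdash C(B_1,\dots,B_m)\}\in\mathsf{Pr}.
\]
For a type $\Gamma$ we write $B_i\in\Gamma$ to mean $p_i\in\Gamma$. A pair of types $(\Gamma,\Delta)$ is \emph{compatible} if $\Box B\in\Gamma$ implies $B\in\Delta$ for each subformula $\Box B$ of $A$, and $B\in\Delta$ implies $\Diamond B\in\Gamma$ for each subformula $\Diamond B$. If $wRv$, then $(t(w),t(v))$ is compatible.

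\begin{lemma}\label{lem:type}
In a finite or canonical model, $t:W\to\mathsf{Pr}$ is a p-morphism.
\end{lemma}

\begin{proof}
The map is monotone. Suppose that $t(w)\subseteq\Gamma$ and no $w'\geq w$ has type $\Gamma$. Then each $t(w')$ with $w'\geq w$ omits a member of $\Gamma$ or contains a non-member. Finitely many members and non-members suffice for all $w'$. This is clear in a finite model, and follows from the prime extension lemma in a canonical one. Let $C$ be the conjunction of those members and $D$ the disjunction of those non-members. Then $C\supset D\in t(w)\subseteq\Gamma$, while $C\in\Gamma$ and $D\notin\Gamma$, a contradiction.\qed
\end{proof}

For a locally presented $L$, put $\theta=\theta_m(B_1,\dots,B_m)$ and
\[
A^L=(\theta\wedge\Box\theta\wedge\dots\wedge\Box^d\theta)\supset A.
\]
A model refuting $A^L$ need not be an $L$-model, since it is required to satisfy only a few instances of $L$. Passing to types repairs this.

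\begin{lemma}[Extraction]\label{lem:extract}
Let $L$ be locally presented. From a model with $N$ worlds refuting $A^L$ one computes an $L$-model with at most $(d+1)N$ worlds refuting $A$. Seriality, reflexivity, symmetry and transitivity of $R$ are preserved.
\end{lemma}

\begin{proof}
For $0\leq k\leq d$, let $U_k$ be the upset of worlds forcing $\theta\wedge\dots\wedge\Box^k\theta$. Some world of $U_d$ refutes $A$. For $k\geq1$, all $R$-successors of worlds of $U_k$ lie in $U_{k-1}$.

Each poset $t[U_k]$ validates $L$. Indeed, by Lemma~\ref{lem:type} its points force exactly their members under the natural valuation of $p_1,\dots,p_m$. It is finite and ordered by inclusion, so each cone is defined by a conjunction of separating formulas, and each upset by a disjunction of these. A failure of $L$ under any valuation would therefore give some $C(p_1,\dots,p_m)\in L$ missing from a type in $t[U_k]$. This is impossible, as all these types contain $\theta_m$.

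Suppose first that $R$ is not transitive. The new worlds are the pairs $(t(w),k)$ with $w\in U_k$. Worlds of the same \emph{level} $k$ are ordered by inclusion, and worlds of different levels are incomparable. An atom of $A$ holds at $(\Gamma,k)$ iff it belongs to $\Gamma$. Put
\[
(t(w),k)\;R'\;(t(v),l)\quad\text{whenever }wRv,\ w\in U_k,\ v\in U_l,\ |k-l|\leq1,
\]
and add a loop at each world of level $0$. By Lemma~\ref{lem:type}, $R'$ is a union of compositions of bisimulations. So we have an $L$-model, and it inherits seriality, reflexivity and symmetry.

We show by induction on subformulas $B$ that, if $B$ has modal depth at most $k$, then $(\Gamma,k)\Vdash B$ iff $B\in\Gamma$. The propositional cases follow from Lemma~\ref{lem:type}. In the modal cases $k\geq1$, so every $R'$-step from level $k$ joins compatible types and ends at level at least $k-1$. Hence $\Box B\in\Gamma$ implies $(\Gamma,k)\Vdash\Box B$, and $(\Gamma,k)\Vdash\Diamond B$ implies $\Diamond B\in\Gamma$. For the converses, let $\Gamma=t(w)$ with $w\in U_k$. If $w\leq w'Rv\nVdash B$, then $(\Gamma,k)\leq(t(w'),k)\,R'\,(t(v),k-1)\nVdash B$. If $wRv\Vdash B$, then $(\Gamma,k)\,R'\,(t(v),k-1)\Vdash B$. Thus $A$ fails at level $d$.

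If $R$ is transitive, then $U_1$ is closed under $R$. Use the single poset $t[U_1]$, and let $R'$ be the transitive closure of the image of $R$ on $U_1$. Now $wRv$ also implies that $\Box B$ passes from $t(w)$ to $t(v)$, and $\Diamond B$ from $t(v)$ to $t(w)$. So $R'$ consists of compatible pairs, and the induction goes through without levels. Transitive closure preserves the other three properties.

Finally, the construction is effective. By Lemma~\ref{lem:type} and invariance, equality of types is the greatest bisimulation of $(W,\leq)$ respecting $B_1,\dots,B_m$. Also, $t(w)\subseteq t(v)$ iff $t(w')=t(v)$ for some $w'\geq w$.\qed
\end{proof}

\begin{theorem}[Decision and countermodels]\label{thm:main}
Let $L$ be effectively locally presented. For every formula $A$, proof search in $\cik$ for $A^L$ terminates, and it returns a proof iff $A\in\ik\oplus L$. Otherwise, from one global-saturated leaf with $N$ components one computes an $L$-model refuting $A$ with at most $(d+1)N$ worlds.
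\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:ggo} to $A^L$. The antecedent of $A^L$ belongs to $\ik\oplus L$, so a proof gives $A\in\ik\oplus L$. From a saturated leaf, Lemma~\ref{lem:extract} gives the stated $L$-model, and then $A\notin\ik\oplus L$.\qed
\end{proof}

The next result does not depend on the calculus.

\begin{corollary}
Let $L$ be locally presented, and let $\Lambda$ be $\ik$, $\mathbf{IK4}$ or $\isf$. Then $A\in\Lambda\oplus L$ iff $A^L\in\Lambda$, and $\Lambda\oplus L$ has the finite model property. It is decidable if $L$ is effectively locally presented.
\end{corollary}

\begin{proof}
Each $\Lambda$ is decidable and complete for the finite members of its defining class of models~\cite{simpson,grefe,gkms}. Lemma~\ref{lem:extract} preserves that class, so the preceding argument applies.\qed
\end{proof}

\section{Bases of width two}\label{sec:two}

In this section $L\supseteq\BW_2$ has disjunction-free axioms, and we do not assume that it is locally presented. Logics with disjunction-free axioms have two properties~\cite{zakh,cz}:
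\begin{itemize}
\item they are \emph{canonical}: if a Heyting algebra validates $L$, so does its poset of prime filters;
\item if a poset $X$ validates $L$, so does every \emph{cofinal} subset, that is, every $X'\subseteq X$ such that each point of $X$ is below a point of $X'$.
\end{itemize}
Fix $A$ as before, and let $T$ be the set of types in the canonical model of $\ik\oplus L$. By canonicity and Lemma~\ref{lem:type}, $T$ is an upset of $\mathsf{Pr}$ that validates $L$, and the image $R_T$ of $R$ is a bisimulation on $T$. We shall select finite parts of finitely many cones of $T$. The difficulty is to keep both confluence conditions.

We use a consequence of Ramsey's theorem. If a poset has no infinite antichain and no infinite ascending chain, then each infinite sequence of distinct points has an infinite descending subsequence. In particular, there is no infinite strictly decreasing sequence of upsets.

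\begin{definition}
A poset is \emph{thin} if it has no infinite ascending chain and each point is incomparable with only finitely many points.
\end{definition}

\begin{lemma}\label{lem:thin}
Every cone $X$ of $T$ is thin.
\end{lemma}

\begin{proof}
The \emph{colour} of a point is the set of variables it contains. By invariance, points related by a colour-preserving bisimulation are equal.

The absence of ascending chains is proved as in~\cite{fine}. Call a point \emph{bad} if it starts an infinite ascending chain, and \emph{good} otherwise. Suppose there is a bad point, and take one, $x$, of maximal colour. The upsets of the poset of good points are well-founded, so there is a bad $x'\geq x$ with a minimal set of good successors. All bad points above $x'$ then have the same colour and the same good successors. Identifying them is a colour-preserving bisimulation on $\up x'$. So they are all equal, although $x'$ starts an infinite chain of them.

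Next let $I(z)$ be the set of points of $X$ incomparable with $z$. It is convex, and it is a chain because $X$ has width at most two. If it is infinite, it begins with consecutive points $f_0>f_1>\cdots$, and we put $F(z)=\bigcup_k\up f_k$. Suppose that some $I(z)$ is infinite, and choose such a $z$ with $F(z)$ minimal.

For large $k$, the points $f_k$ and $f_{k+1}$ have the same colour. Since they cannot be identified, there is $s_k>f_{k+1}$ outside $\up f_k$. The $s_k$ are distinct. No point lies strictly between $f_{k+1}$ and $f_k$, so $s_k$ is incomparable with $f_k$, and hence $s_k\notin I(z)$. As $f_{k+1}\not\leq z$, it follows that $z<s_k$. Therefore $s_k\not\leq f_0$. Also $f_0\not\leq s_k$, because $f_k\leq f_0$. Thus the chain $I(f_0)$ contains all these $s_k$, and each of its first $\omega$ points is above one of them. We get $F(f_0)\subseteq\bigcup_k\up s_k\subseteq F(z)\setminus\{f_0\}$, contradicting minimality.\qed
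\end{proof}

\begin{lemma}[Cutting]\label{lem:cut}
Consider a finite tree with a thin poset $X_v$ and a finite set $E_v\subseteq X_v$ at each vertex, and a bisimulation between the two posets at each edge. There are finite sets $X'_v$, with $E_v\subseteq X'_v\subseteq X_v$, on which all these relations restrict to bisimulations.
\end{lemma}

\begin{proof}
The \emph{core} of a thin poset $X$ is the upset $H=\{x\mid\dn x\text{ is infinite}\}$. Its complement contains no infinite descending chain, so it is finite. Below any $h\in H$ there is an infinite descending chain in $H$, and each $x\in X$ is comparable with a member of that chain. Consequently $H$ is directed and has no least point, and every point outside $H$ is below all of $H$.

We say that a statement holds for \emph{deep} $a\in H$ if it holds for all $a\in H$ below some point of $H$. Finitely many such statements can be combined. By thinness, for each $h\in H$,
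\begin{equation}\label{eq:deep}
H\setminus\up a\subseteq\dn h\quad\text{for deep }a.
\end{equation}
To \emph{cut $X$ at $a\in H$} is to replace it by $X^a=(X\setminus H)\cup\up a$. The result is thin, and it contains any prescribed finite set when $a$ is deep. Its core is an upset of $H$ contained in $\up a\neq H$. Successive cores thus form a strictly decreasing sequence of upsets of the original poset, so each poset can be cut only finitely often. It therefore suffices to show that, while some poset is infinite, we can cut one or more posets and preserve all the bisimulations and the sets $E_v$.

Consider an edge $Z\subseteq X\times Y$, with cores $H$ and $K$. For $X'\subseteq X$ and $b\in K$ we have the following criterion.
\begin{itemize}
\item[$(*)$] If every point of $X'$ with a partner in $K$ has a partner in $\up b$, then the restriction of $Z$ to $X'\times Y^b$ satisfies the forth clause.
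\end{itemize}
Indeed, let $(x,y)$ be in the restriction and $x\leq x'\in X'$. Take a partner $y'\geq y$ of $x'$. If $y'\notin Y^b$, then $y'\in K$ and $y\notin K$. So $x'$ has a partner in $\up b$, and that partner is above $y$.

Call $Y$ \emph{free} on this edge if the hypothesis of $(*)$ holds with $X'=X$ for some $b\in K$. Define freeness of $X$ symmetrically. If $X$ is finite and $Y$ is infinite, then $Y$ is free. Call the edge \emph{tight} if both sides are infinite and neither is free. We establish three claims.
\begin{enumerate}[$(a)$]
\item \emph{If $Y$ is free, then $Z$ restricts to a bisimulation on $X\times Y^b$ for deep $b$.} The forth clause is $(*)$, and the back clause is inherited.

\item \emph{For deep $a$ and deep $b$ with $aZb$, the relation $Z$ restricts to a bisimulation on $X^a\times Y^b$.} Every point of $\up a$ has a partner in $\up b$. The finitely many points of $X\setminus H$ meet the hypothesis of $(*)$ when $b$ is deep. This gives the forth clause, and the back clause is symmetric.

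\item \emph{If the edge is tight and $b_0\in K$, then every deep $a\in H$ has a partner in $K$ below $b_0$.} Given $h\in H$, choose $a$ so deep that \eqref{eq:deep} holds and each point of $Y\setminus K$ with a partner in $H$ has one in $\up a$. As $X$ is not free, some $y$ has a partner in $H$ but none in $\up a$. Then $y\in K$, and $y$ has a partner below $h$. So $h$ has a partner above $y$. Thus every point of $H$ has a partner in $K$.

Symmetrically, there are $b\in K$ with $K\setminus\up b\subseteq\dn b_0$ and $x\in H$ with no partner in $\up b$. No $a\leq x$ has a partner in $\up b$ either, so the partners of such an $a$ in $K$ are below $b_0$.
\end{enumerate}

Now take the forest formed by the vertices with infinite posets. Contract its tight edges, and direct each remaining edge towards a free side. The resulting finite forest has a node without outgoing edges. This node is a subtree $S$ whose internal edges are tight, and whose side of every edge leaving it is free.

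We cut exactly the posets of $S$. Choose a root of $S$. Working from the leaves to the root, choose at each vertex a threshold in its core, deep enough for $E_v$ and for $(a)$ and $(b)$ on the incident edges. By $(c)$ we may also require that every core point below it has a core partner below the threshold of each child. Then choose the cutting points from the root to the leaves, below the thresholds, so that adjacent ones are partners. Claim $(b)$ handles the edges inside $S$, and claim $(a)$ those leaving it.\qed
\end{proof}

\begin{theorem}\label{thm:two}
Let $L\supseteq\BW_2$ be axiomatised by disjunction-free formulas. Then every formula outside $\ik\oplus L$ fails in a finite $L$-model. If $L$ is finitely axiomatised, $\ik\oplus L$ is decidable.
\end{theorem}

\begin{proof}
Let $A\notin\ik\oplus L$. We build a tree of copies of cones of $T$. Its root, of level $d$, is the cone of a type omitting $A$. For a cone $X$ of level $k\geq1$, choose pairs $xR_Ty$ as follows.
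\begin{itemize}
\item For each subformula $\Box B$ and each $x$ maximal among the points of $X$ omitting $\Box B$, choose $y$ with $B\notin y$. It exists: if $x=t(w)$ and $w\leq w'Rv\nVdash B$, then $t(w')=x$ by maximality.
\item For each subformula $\Diamond B$ and each $x$ minimal among the points of $X$ containing $\Diamond B$, choose $y$ with $B\in y$. Every point of $X$ containing $\Diamond B$ is above such an $x$, since $X$ is closed under intersections of chains.
\end{itemize}
There are finitely many choices, as $X$ has width at most two. Each gives a child $\up y$ of level $k-1$, joined to $X$ by the bisimulation $R_T\cap(X\times\up y)$.

In each cone let $E_v$ contain the root, the maximal points, the chosen points $x$ and, for each subformula, the maximal points omitting it. Apply Lemmas~\ref{lem:thin} and~\ref{lem:cut}. Each $X'_v$ is cofinal in $X_v$, so it validates $L$. Take the disjoint union of the $X'_v$, the union of the restricted relations directed from parents to children, and the valuation given by the types. This is a finite $L$-model.

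At level $k$, a subformula of modal depth at most $k$ is forced at $x$ iff it belongs to $x$. This follows by induction, as all related pairs are compatible and the necessary witnesses have been retained. For an omitted implication or box, pass to a maximal point above $x$ omitting it. If $\Diamond B\in x$, take a chosen pair $x_0R_Ty$ with $x_0\leq x$ and $B\in y$. The restricted relation is a bisimulation, so it gives $x$ a partner above $y$. Hence $A$ fails at the root.

If $L$ is finitely axiomatised, we can enumerate both the theorems of $\ik\oplus L$ and the finite $L$-models, which gives decidability.\qed
\end{proof}

\section{Bounded branching and larger width}\label{sec:limits}

We now show that neither the finite model property nor decidability is inherited from the base in general. Throughout this section $n\geq2$.

\subsection{From substitution rules to modal formulas}

Call a poset \emph{$n$-branching} if it has no infinite ascending chain and the strict successors of each point form a union of at most $n$ directed sets.

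\begin{lemma}\label{lem:bb}
Every $n$-branching poset validates $\BB_n$.
\end{lemma}

\begin{proof}
Otherwise take a maximal point $z$ forcing the antecedent of $\bb_n$ and none of $p_0,\dots,p_n$. For each $k$ it refutes $p_k\supset\bigvee_{l\neq k}p_l$, so some $z_k>z$ forces $p_k$ and no other $p_l$. Two of the $z_k$ have a common lower bound $z'>z$. By maximality $z'$ forces some $p_l$, and then so do both of them, a contradiction.\qed
\end{proof}

\begin{definition}
A \emph{rule} is a pair $(\sigma,\tau)$ of substitutions of propositional formulas for the same finite list $\bar q$ of variables. A set of formulas is \emph{closed} under the rule if it contains $\tau C$ whenever it contains $\sigma C$, for every propositional $C(\bar q)$.

A propositional Kripke model $\N$ \emph{realises} the rule if there are a propositional Kripke model $\Q$ and surjective p-morphisms $f_\sigma,f_\tau$ from the poset of $\N$ to that of $\Q$ such that, for all $v\in\N$ and $q\in\bar q$,
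\[
v\Vdash\sigma q\iff f_\sigma(v)\Vdash q,\qquad v\Vdash\tau q\iff f_\tau(v)\Vdash q.
\]
\end{definition}

Fix a finite set of rules and propositional formulas $G,F$. Put
\[
\link(s;B,B')=\big(B\supset\Box(s\supset B')\big)\wedge\big(\Diamond(s\wedge B')\supset B\big).
\]
A world $x$ forces this formula exactly when, for all $x',y$ with $x\leq x'Ry\Vdash s$, we have $x'\Vdash B$ iff $y\Vdash B'$. The right-to-left direction uses backward confluence.

Take fresh atoms $u_0,u_1,c_1,\dots,c_n$, and write $u=u_0\vee u_1$, $c=\bigvee_kc_k$ and $e=\bigwedge_kc_k$. For each rule $\rho=(\sigma,\tau)$ and $i\in\{0,1\}$, take a fresh atom $s=s_{\rho,i}$. Let $\Phi$ be the conjunction, over all $\rho$ and $i$, of
\begin{gather}
\neg(u_0\wedge u_1),\qquad u\supset G,\qquad(u\supset F)\supset u,\label{f1}\\
\Diamond s,\qquad\link(s;u,c),\qquad u_{1-i}\supset\Box(s\supset e),\label{f2}\\
\Box\Big(s\supset\big((c_k\supset\textstyle\bigvee_{l\neq k}c_l)\supset c\big)\Big)\qquad(1\leq k\leq n),\label{f3}\\
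\link\big(s\wedge e;\ (u_i\wedge\sigma q)\vee(u_{1-i}\wedge\tau q),\ q\big)\qquad(q\in\bar q).\label{f4}
\end{gather}
The \emph{test formula} is $\Phi\supset u$. It has modal depth one.

\begin{lemma}\label{lem:closure}
Let $\M$ be a finite or canonical model in which all instances of $\bb_n$ are true. If $\M$ refutes the test formula, then it has an upset $U$ whose set of true propositional formulas contains $G$, omits $F$ and is closed under the rules.
\end{lemma}

\begin{proof}
Take $x$ forcing $\Phi$ and maximal among the worlds refuting $u$. Let $U=\{x'\geq x\mid x'\Vdash u\}$. By \eqref{f1}, $G$ is true on $U$ and $F$ is not.

Suppose that, for a rule $\rho=(\sigma,\tau)$, the formula $\sigma C$ is true on $U$ but $\tau C$ fails at $x_1\in U$. Choose $i$ with $x_1\Vdash u_{1-i}$, and let $s=s_{\rho,i}$. By \eqref{f2}, $x$ has an $R$-successor forcing $s$ and refuting $c$. Above it take a maximal $y$ refuting $c$. Some $x'\geq x$ satisfies $x'Ry$. It refutes $u$ by \eqref{f2}, so $x'=x$. Thus $xRy$.

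By \eqref{f1}, \eqref{f4} and invariance, whenever $x\leq x'Rz\Vdash s\wedge e$, the truth value of $C$ at $z$ equals that of $\sigma C$ at $x'$ if $x'\Vdash u_i$, and that of $\tau C$ at $x'$ if $x'\Vdash u_{1-i}$. This has two consequences.
\begin{enumerate}[$(a)$]
\item Some $z_0\geq y$ forces $e$ and refutes $C$. Indeed, forward confluence gives $z_0\geq y$ with $x_1Rz_0$, and $z_0\Vdash e$ by \eqref{f2}.
\item If $z\geq y$ forces $c$ but not $e$, then $z\Vdash e\supset C$. Indeed, take $x'\geq x$ with $x'Rz$. By \eqref{f2}, $x'$ forces $u$ but not $u_{1-i}$, so it forces $u_i$. Each $z'\geq z$ forcing $e$ has an $R$-predecessor above $x'$. That predecessor forces $u_i$ and $\sigma C$, so $z'\Vdash C$.
\end{enumerate}
Put $D_0=e$ and $D_k=c_k\wedge(e\supset C)$ for $1\leq k\leq n$. The world $y$ forces none of $D_0,\dots,D_n$. By maximality and $(b)$, every $z>y$ forces one of them. The world $z_0$ forces $D_0$ only. For $k\geq1$, \eqref{f3} gives $z_k\geq y$ forcing $c_k$ and no other $c_l$. As $n\geq2$, it refutes $e$, so by $(b)$ it forces $D_k$ only.

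Hence a world $z\geq y$ forcing $D_k\supset\bigvee_{l\neq k}D_l$ differs from $y$. It therefore forces some $D_j$, and so it forces $\bigvee_{l\neq k}D_l$. Thus $y$ refutes $\bb_n(D_0,\dots,D_n)$, a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:realise}
Suppose that a rooted $2$-branching model $\N$ of width at most $w$ realises all the rules, makes $G$ true and refutes $F$. Then the test formula does not belong to $\isf\oplus\BB_n\oplus\BW_{\max(n,2w)}$.
\end{lemma}

\begin{proof}
Let $X$ consist of a root $x_*$, forcing no atoms, below two disjoint copies $\N_0,\N_1$ of $\N$. Make $u_i$ true exactly on $\N_i$.

For each rule $\rho$, realised by $f_\sigma,f_\tau:\N\to\Q$, and each $i$, form a separate poset $Y_{\rho,i}$. It has a root $y_*$ below an antichain $y_1,\dots,y_n$, which lies below a copy of $\Q$. Make $s_{\rho,i}$ true exactly on $Y_{\rho,i}$. Within $Y_{\rho,i}$, make $c_k$ true exactly on $\up y_k$, and the atoms $\bar q$ true exactly where they are true in $\Q$. Thus $e$ defines $\Q$ there. Relate $X$ to $Y_{\rho,i}$ by the pairs
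\[
(x_*,y_*),\quad(\text{root of }\N_i,\,y_k),\quad(v,f_\sigma(v))\ \text{for }v\in\N_i,\quad(v,f_\tau(v))\ \text{for }v\in\N_{1-i}.
\]
This is a bisimulation, because $f_\sigma$ and $f_\tau$ are surjective p-morphisms. On the disjoint union of all the posets, let $R$ be the union of these relations and the identity. It is a reflexive and transitive bisimulation.

The world $x_*$ forces \eqref{f1} by the assumptions on $G$ and $F$. The loops do not affect the modal conjuncts, since every $s_{\rho,i}$ is false on $X$. The listed pairs give \eqref{f2} and \eqref{f4}. Formula \eqref{f3} holds because $y_*$ is the only point of $Y_{\rho,i}$ refuting $c$, and $y_k$ forces $c_k$ and no other $c_l$. So $x_*$ refutes the test formula.

The poset $\Q$ is rooted, has width at most $w$ and has no infinite ascending chain. It is $2$-branching, since the strict successors of a point are the images of the strict successors of a maximal preimage. Hence the whole order is $n$-branching and has width at most $\max(n,2w)$. We conclude by Lemma~\ref{lem:bb}.\qed
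\end{proof}

\subsection{Failure of the finite model property}

\begin{theorem}\label{thm:nofmp}
For $n\geq2$, no modal logic between $\ik\oplus\BB_n$ and $\isf\oplus\BB_n\oplus\BW_{\max(n,4)}$ has the finite model property. In particular, $\ik\oplus\BW_n$ lacks it for every $n\geq4$.
\end{theorem}

\begin{proof}
Let $\sigma p_1=p_1\vee p_2$ and $\sigma p_2=p_2\supset p_1$. Take the single rule $(\sigma,\mathrm{id})$, with $G=\top$ and $F=\sigma p_1\supset p_1$.

Let $\N$ be the Rieger--Nishimura ladder with a top and a root added. Its points are $w_0,w_1,\dots$ and a root $\infty$, with $w_j<w_i$ iff $j\geq i+2$ or $j>i=0$. It is $2$-branching and has width two. Make $p_1$ true on $\{w_0,w_1\}$ and $p_2$ on $\{w_0,w_2\}$, so that $F$ fails at $w_2$. The map $w_{j+1}\mapsto w_j$, fixing $w_0$ and $\infty$, is a surjective p-morphism. The preimages of the truth sets of $p_1$ and $p_2$ are $\{w_0,w_1,w_2\}$ and $\{w_0,w_1,w_3\}$, which are the truth sets of $\sigma p_1$ and $\sigma p_2$. This map and the identity realise the rule. By Lemma~\ref{lem:realise}, the test formula belongs to no logic in the interval.

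Suppose that it fails in a finite model of such a logic, and take $U$ from Lemma~\ref{lem:closure}. Put $C_k=\sigma^kp_1$. As $U$ is finite, there are $k<l$ such that $C_l\supset C_k$ is true on $U$. This formula is $\sigma^k(C_{l-k}\supset C_0)$, so $k$ applications of the rule show that $C_{l-k}\supset C_0$ is true on $U$. Each $C_j\supset C_{j+1}$ is an instance of $p_1\supset p_1\vee p_2$. Hence $F=C_1\supset C_0$ is true on $U$, a contradiction.\qed
\end{proof}

\subsection{Undecidability}

Simulating counter machines by substitution instances is a classical method for propositional calculi~\cite[Ch.~16]{cz}. Here the rules must also be realised with binary branching and bounded width. We achieve this by letting several ladders advance one at a time.

Let $S$ have a top, of height $0$, and points $(k,s)$ of height $k\geq1$, for $s\in\mathbb Z_3$. The immediate successors of $(k+1,s)$ are $(k,s)$ and $(k,s+1)$. Thus a point is below all points whose height is smaller by at least two. Make $p_s$ true on $\up(1,s)$.

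The map $\sh$ that sends $(k+1,s)$ to $(k,s)$, and all other points to the top, is a p-morphism. Define
\[
\delta p_s=p_{s+2}\vee(p_{s+2}\supset p_s).
\]
This formula holds exactly at $(2,s)$ and at the points of height at most $1$. So $z\Vdash\delta p_s$ iff $\sh(z)\Vdash p_s$. Consequently $\delta^k(p_0\wedge p_1)$ holds exactly at the points of height at most $k$.

\begin{definition}
A \emph{schedule} is an infinite word $\gamma$ over a finite alphabet $I$ in which each letter occurs infinitely often. Let $h_i(t)$ count the occurrences of $i$ among its first $t$ letters. A tuple $z\in S^I$ has \emph{time} $t$ if each $z_i$ has height $h_i(t)$. The model $\N_\gamma$ consists of all tuples that have a time, ordered coordinatewise, and a root $\infty$ forcing no atoms. An atom $p^i_s$ holds at $z$ iff $z_i\Vdash p_s$.
\end{definition}

\begin{lemma}\label{lem:schedule}
\begin{enumerate}[$(a)$]
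\item $\N_\gamma$ is $2$-branching and has width at most $3^{|I|}$.
\item Let $\emptyset\neq J\subseteq I$. Obtain $\gamma'$ from $\gamma$ by deleting all letters outside $J$ and the first $d_i$ occurrences of each $i\in J$. Then $z\mapsto(\sh^{d_i}z_i)_{i\in J}$, $\infty\mapsto\infty$, is a surjective p-morphism $f:\N_\gamma\to\N_{\gamma'}$. Moreover, $z\Vdash\delta^{d_i}p^i_s$ iff $f(z)\Vdash p^i_s$ for $i\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$ Let $z$ have time $t\geq1$, and let $i$ be the $t$-th letter. Every strict successor of $z$ has smaller time. It is therefore above one of the at most two tuples obtained by replacing $z_i$ with an immediate successor. Each tuple has a finite cone and is above all tuples of sufficiently large time. So there is no infinite ascending chain, and the strict successors of $\infty$ are directed. Fixing an element of $\mathbb Z_3$ in every coordinate gives a chain, and these $3^{|I|}$ chains cover the tuples.

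$(b)$ The map is monotone, and it sends time $t$ to the number of undeleted letters among the first $t$. Let $z$ have time $t$, and let $y\geq f(z)$. Choose $t_1\leq t$ that is sent to the time of $y$. If $i\in J$ and $y_i$ is not the top, take $z'_i\geq z_i$ with $\sh^{d_i}z'_i=y_i$. It has height $h_i(t_1)$. For every other $i$, take any $z'_i\geq z_i$ of height $h_i(t_1)$. Then $z'\geq z$ and $f(z')=y$.

Every tuple of $\N_{\gamma'}$ is above the image of a tuple of large time. So $f$ is surjective, which also gives the back clause at $\infty$. In particular, each coordinate projection of the tuples onto $S$ is a p-morphism. This gives the claim about atoms for tuples, and at $\infty$ both sides are false.\qed
\end{proof}

Number the occurrences of each letter from $0$. For distinct letters $i,j$, define the formula
\[
i(k)\prec j(l)\quad=\quad\delta^k(p^i_0\wedge p^i_1)\supset\delta^l(p^j_0\wedge p^j_1).
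\]
Its antecedent holds at time $t$ iff occurrence $k$ of $i$ is not among the first $t$ letters, and similarly for its consequent. So the formula is true in $\N_\gamma$ iff occurrence $k$ of $i$ precedes occurrence $l$ of $j$. Note that $\prec$ is transitive in $\ipl$, since it is an implication.

\begin{theorem}\label{thm:undec}
There is a constant $n_0$ such that, for every $n\geq2$, each modal logic between $\ik\oplus\BB_n$ and $\isf\oplus\BB_n\oplus\BW_{\max(n,n_0)}$ is undecidable, already for formulas of modal depth one. In particular, $\ik\oplus\BB_n$ is undecidable for $n\geq2$, and $\ik\oplus\BW_n$ for $n\geq n_0$.
\end{theorem}

\begin{proof}
Fix a deterministic two-counter machine, with states $0,\dots,\nu-1$, for which it is undecidable whether a given configuration leads to the halting state with empty counters~\cite{minsky}. We encode it by a piecewise affine function, in the manner of Conway~\cite{conway}. State $q$ with counter values $j_1,j_2$ is coded by $\nu2^{j_1}3^{j_2}+q$. On an arbitrary number $\nu M+q$, an increment multiplies $M$ by $2$ or $3$, and a conditional decrement tests divisibility and divides if possible. In each case the state is updated as prescribed. Numbers in the halting state are left fixed. With $\mu=6\nu$, this defines $g:\mathbb N\to\mathbb N$ of the form
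\[
g(\mu k+r)=\alpha_rk+\beta_r\qquad(k\geq0,\ 0\leq r<\mu),
\]
with integers $\alpha_r\geq1$ and $\beta_r\geq0$. Let $h$ code the final configuration, and let $\halt$ be the set of numbers whose orbit contains $h$. This set is undecidable, and $N\in\halt$ iff $g(N)\in\halt$.

Take the alphabet consisting of $\mathsf a,\mathsf b$ and $\mathsf x_r,\mathsf y_r,\mathsf x'_r,\mathsf y'_r$ for $r<\mu$. Put $n_0=2\cdot3^{4\mu+2}$. For each $r$ we use five rules, all with $\sigma$ the identity.
\begin{itemize}
\item For each triple $(i,j,\lambda)$ among $(\mathsf x_r,\mathsf a,\mu)$, $(\mathsf y_r,\mathsf b,\mu)$, $(\mathsf x'_r,\mathsf a,\alpha_r)$ and $(\mathsf y'_r,\mathsf b,\alpha_r)$, there is a \emph{shift rule} on the variables of $i$ and $j$. Its $\tau$ acts as $\delta$ on the variables of $i$ and as $\delta^\lambda$ on those of $j$.
\item There is a \emph{renaming rule} on the variables of $\mathsf x_r$ and $\mathsf y_r$. Its $\tau$ replaces them by the corresponding variables of $\mathsf x'_r$ and $\mathsf y'_r$.
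\end{itemize}
Write $M_N$ for $\mathsf a(N)\prec\mathsf b(N)$. Given an input $N_0$, let $F=M_h$, and let $G$ be the conjunction of $M_{N_0}$ and, for all $r<\mu$,
\[
\mathsf x_r(0)\prec\mathsf a(r),\quad\mathsf b(r)\prec\mathsf y_r(0),\quad\mathsf a(\beta_r)\prec\mathsf x'_r(0),\quad\mathsf y'_r(0)\prec\mathsf b(\beta_r).
\]
Let $\Lambda$ be a logic in the interval. We show that the test formula belongs to $\Lambda$ iff $N_0\in\halt$.

Suppose that $N_0\in\halt$ but the test formula is not in $\Lambda$. Lemma~\ref{lem:closure}, applied to the canonical model, gives an $\ipl$-theory that contains $G$, omits $F$ and is closed under the rules. For $N=\mu k+r$, applying each shift rule $k$ times shows that it contains
\[
\mathsf x_r(k)\prec\mathsf a(N),\quad\mathsf b(N)\prec\mathsf y_r(k),\quad\mathsf a(g(N))\prec\mathsf x'_r(k),\quad\mathsf y'_r(k)\prec\mathsf b(g(N)).
\]
If it contains $M_N$, then by the first two formulas it contains $\mathsf x_r(k)\prec\mathsf y_r(k)$. The renaming rule gives $\mathsf x'_r(k)\prec\mathsf y'_r(k)$, and the last two formulas give $M_{g(N)}$. Starting from $M_{N_0}$ we reach $M_h=F$, a contradiction.

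Conversely, suppose that $N_0\notin\halt$. Let $\gamma$ be the concatenation of blocks indexed by $N=0,1,\dots$. Block $N$ has two segments.
\begin{itemize}
\item The $\mathsf a$-segment lists $\mathsf x_{N\bmod\mu}$, then $\mathsf a$, then all $\mathsf x'_r$ with $N\in\alpha_r\mathbb N+\beta_r$.
\item The $\mathsf b$-segment lists all $\mathsf y'_r$ with $N\in\alpha_r\mathbb N+\beta_r$, then $\mathsf b$, then $\mathsf y_{N\bmod\mu}$.
\end{itemize}
The $\mathsf a$-segment comes first iff $N\notin\halt$. Then $G$ is true in $\N_\gamma$ and $F$ is not.

For a shift rule $(i,j,\lambda)$, the restriction of $\gamma$ to $\{i,j\}$ has the form $j^l(i\,j^\lambda)^\omega$. This word is unchanged when we delete the first $i$ and the first $\lambda$ occurrences of $j$. So Lemma~\ref{lem:schedule}$(b)$, used without and with these deletions, gives two p-morphisms that realise the rule.

For a renaming rule, the restriction of $\gamma$ to $\{\mathsf x_r,\mathsf y_r\}$ is a sequence of pairs, and pair $k$ starts with $\mathsf x_r$ iff $\mu k+r\notin\halt$. In the restriction to $\{\mathsf x'_r,\mathsf y'_r\}$, pair $k$ starts with $\mathsf x'_r$ iff $g(\mu k+r)\notin\halt$. The two words agree up to renaming, so Lemma~\ref{lem:schedule}$(b)$ realises this rule as well.

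By Lemmas~\ref{lem:schedule}$(a)$ and~\ref{lem:realise}, the test formula is not in $\Lambda$.\qed
\end{proof}

\section{Conclusion and future work}\label{sec:concl}

We have extended the bi-nested decision procedure for $\ik$, with its extraction of a finite countermodel from one leaf, to all effectively locally presented bases. We have also proved the finite model property over disjunction-free bases of width at most two. For bounded branching the picture is complete: since $\BB_1=\mathbf{LC}$ is decidable and locally tabular, $\ik\oplus\BB_n$ is decidable iff it has the finite model property iff $n=1$.

For bounded width, $\ik\oplus\BW_n$ has the finite model property when $n\leq2$ and lacks it when $n\geq4$. We have not settled the case $n=3$, nor decidability for $3\leq n<n_0$, and we have not tried to optimise $n_0$. Finally, the proof for width two is semantic, and it would be useful to have a terminating bi-nested calculus for $\ik\oplus\BW_2$.

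\end{document}
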